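# A Short Convergence Proof for Ant System Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorem of Chang, Gutjahr, Yang, and Park for ANT-PI, an ant-system algorithm for discounted Markov Decision Processes (MDPs). The original proof adapts a four-lemma analysis of the graph-based ant system. Ours follows a single number, the total pheromone on non-optimal actions, whose expectation contracts by a fixed factor per iteration once the optimal policy has been generated. The result is one explicit inequality, which yields both assertions of the theorem and bounds the number of iterations needed.

**Keywords:** Ant system, Markov decision process, policy switching, convergence, multiplicative drift

## 1 Introduction

The ant system [5] is a metaheuristic in which simulated ants build random solutions and mark the components of good ones with *pheromone*, so that later ants choose those components more often. Chang, Gutjahr, Yang, and Park [2] adapted it to MDPs in an algorithm called ANT-PI. Their main result [2, Theorem 3.4] assumes a unique optimal policy. It says that every sufficiently late iteration produces this policy with probability at least $1-\epsilon$, provided that the number $n$ of ants is large or the evaporation factor $\mu$ is small.

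The proof in [2] rests on Gutjahr's convergence theorem for the graph-based ant system [6]. That theorem does not apply as stated, so its proof, with four lemmas and a corollary, is re-examined under a weaker hypothesis. The first lemma and the corollary bound the probability of discovering the optimum. The other three lemmas analyze the later behavior of the system conditionally on the time of discovery. Gutjahr [8] also treated non-unique optima, by a more involved argument.

Shorter arguments are known for other ant algorithms. Stützle and Dorigo [11] impose a lower bound on the pheromone, while Gutjahr [7] and Manthey et al. [10] let the parameters vary with time. These algorithms reinforce the best known solution in every iteration, so their pheromone evolves deterministically after the optimum is found. ANT-PI reinforces a policy only when an ant generates it again, and this randomness is what a proof has to control.

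In this paper, we control it with a one-step inequality for the expected pheromone on non-optimal actions. This inequality replaces the three later lemmas of [6]. We never determine the limit of the pheromone, show that the optimum recurs infinitely often, or sum over the possible times of discovery. The cases of large $n$ and small $\mu$ also need no separate treatment, because the limiting error bound depends on these parameters only through $n/\mu$.

Several ingredients are borrowed. The division into discovery and reinforcement, and the worst-case evaporation estimate used for discovery, come from Gutjahr [6] (see also [3, 10]). The policy switching lemma is due to Chang, Givan, and Chong [1], and is reproved below. Inequalities like our one-step inequality are known as *multiplicative drift* conditions [4], and have been used in the running-time analysis of other ant algorithms (see [9]). The proof relies on none of these papers.

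Section 2 fixes the MDP notation. Section 3 describes ANT-PI and proves the theorem. Section 4 examines the role of the parameters on a small example, and Section 5 concludes.

## 2 Background

An MDP has a finite state set $X$, finite nonempty sets $A(x)$ of admissible actions, transition probabilities $P(y|x,a)$, and costs $C(x,a)$. We write
$$d=|X|,\qquad \ell=\max_{x\in X}|A(x)|.$$

A policy $\pi$ selects an action $\pi(x)\in A(x)$ at each state. For a discount factor $\gamma\in(0,1)$, its expected discounted cost $V^\pi$ satisfies
$$V^\pi(x)=C(x,\pi(x))+\gamma\sum_{y\in X}P(y|x,\pi(x))V^\pi(y),\qquad x\in X. \tag{1}$$
Given an initial distribution $\delta$, let $J^\pi_\delta=\sum_x\delta(x)V^\pi(x)$. A policy is *optimal* if it minimizes $J^\pi_\delta$.

## 3 ANT-PI Algorithm

### 3.1 Algorithm description

Fix $n\ge1$ and $\mu\in(0,1]$. The algorithm starts from the pheromone $\tau_0(x,a)=1/|A(x)|$ and an arbitrary *elite* policy $\pi_0^e$, with the convention $J_\delta^{\pi_0^e}=\infty$. Together with positive *visibility values* $\eta_k(x,a)$, the pheromone defines the policy generation function
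$$\rho_k(x,a)=\frac{\tau_k(x,a)\,\eta_k(x,a)}{\sum_{b\in A(x)}\tau_k(x,b)\,\eta_k(x,b)}. \tag{2}$$
Here $\eta_0\equiv1$, and in the basic version of the algorithm $\eta_k\equiv 1$ for all $k$. Iteration $k=1,2,\dots$ has four steps.

- **Policy generation.** Each ant $i=1,\dots,n$ builds a policy $\pi_k^i$ by drawing $\pi_k^i(x)$ from $\rho_{k-1}(x,\cdot)$ at every state $x$. Given the past, all these draws are independent.

- **Reward.** Ant $i$ receives $r_k^i=\varphi_k(J_\delta^{\pi_k^i})$. The function $\varphi_k$ is non-increasing and may depend on earlier iterations. It is positive at arguments up to and including $J_\delta^{\pi_{k-1}^e}$, and zero at larger ones.

- **Pheromone update.** If no ant is rewarded, then $\tau_k=\tau_{k-1}$. Otherwise,
$$\tau_k(x,a)=(1-\mu)\,\tau_{k-1}(x,a)+\frac{\mu}{d}\cdot\frac{\sum_{i:\,\pi_k^i(x)=a}r_k^i}{\sum_{i=1}^n r_k^i}. \tag{3}$$

- **Elite policy generation.** The policy $\pi_k^e$ is obtained by *policy switching* on $\Delta=\{\pi_k^1,\dots,\pi_k^n,\pi_{k-1}^e\}$. That is, at each state $x$ it copies the action of some $\pi\in\Delta$ that minimizes $V^\pi(x)$.

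This is the algorithm of [2] with its normalizations made explicit. The factor $1/d$ in (3) appears because each ant deposits its reward on exactly $d$ state-action pairs. In (2) we normalize state by state, since an ant at $x$ chooses only among the actions in $A(x)$.

### 3.2 Pheromone and policy generation function

We understand strict positivity of the visibility values to be uniform in time: there is a constant $K\ge1$, independent of $n$ and $\mu$, such that
$$0<\eta_k(x,a)\le K\,\eta_k(x,b)\qquad\text{for all }k,\ x\in X,\ a,b\in A(x). \tag{4}$$
This is automatic for positive values that do not depend on $k$, as in the basic version and in the choice proposed in [2]. For values that vary with $k$, some such condition is needed, since Section 4 shows that the theorem is otherwise false.

The total pheromone $s$ at a state starts at $1$, and (3) replaces it by $(1-\mu)s+\mu/d$. It therefore stays in $[1/d,1]$. By (2) and (4), the probability of choosing an action is comparable to its pheromone:
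$$\frac{\tau_k(x,a)}{K}\le\rho_k(x,a)\le Kd\,\tau_k(x,a). \tag{5}$$

### 3.3 Elite policy generation

We need only one property of the elite policy.

**Lemma 3.1** ([1]). *If $\bar\pi$ is obtained by policy switching on $\Delta$, then $J_\delta^{\bar\pi}\le J_\delta^\pi$ for every $\pi\in\Delta$.*

**Proof:** Let $D$ be the maximum of $V^{\bar\pi}(x)-\min_{\pi\in\Delta}V^\pi(x)$ over all states. Take a state $x$ that attains it, and let $\pi'\in\Delta$ be the policy that $\bar\pi$ copies at $x$. Subtracting the equations (1) for these two policies gives
$$D=V^{\bar\pi}(x)-V^{\pi'}(x)=\gamma\sum_{y\in X}P(y|x,\pi'(x))\bigl(V^{\bar\pi}(y)-V^{\pi'}(y)\bigr)\le\gamma D.$$
Hence $D\le0$, and averaging over $\delta$ proves the claim. ∎

### 3.4 Convergence

Assertions 1 and 2 below are those of [2, Theorem 3.4]. As in the result of [6] from which that theorem is derived, $P_m$ refers to a fixed ant. The same lower bounds then hold for the probability that some ant generates the optimal policy in iteration $m$ and, by Lemma 3.1, for the probability that $\pi_m^e$ is optimal.

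**Theorem 3.1.** *Suppose that the optimal policy $\pi^*$ is unique and that the visibility values are positive in the sense of (4). Let $P_m$ be the probability that a fixed ant generates $\pi^*$ in iteration $m$, and put*
$$N=\Bigl\lceil\frac1{2\mu}\Bigr\rceil,\qquad p=\Bigl(\frac1{2K\ell}\Bigr)^{d},\qquad q=\Bigl(\frac{\mu}{Knd}\Bigr)^{d}.$$
*Then, for all $m>N$,*
$$1-P_m\le e^{-pn/(2\mu)}+Kd^2(1-\mu q)^{m-1-N}. \tag{6}$$
*In particular, for every $\epsilon>0$:*

1. *If $\mu$ is fixed and $n$ is large enough, there is an $m_0$ such that $P_m\ge1-\epsilon$ for all $m\ge m_0$.*
2. *If $n$ is fixed and $\mu$ is small enough, there is an $m_0$ such that $P_m\ge1-\epsilon$ for all $m\ge m_0$.*

**Proof:** Call an iteration a *hit* if some ant generates $\pi^*$ in it. By Lemma 3.1 and uniqueness, the elite policy equals $\pi^*$ from the first hit on. In every later iteration, therefore, exactly those ants that generate $\pi^*$ are rewarded. Let $H$ be the event that one of the first $N$ iterations is a hit.

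*An early hit is likely.* For $k<N$ we have $k\mu<1/2$, so
$$\tau_k(x,a)\ge\frac{(1-\mu)^k}{\ell}\ge\frac{1-k\mu}{\ell}\ge\frac1{2\ell}.$$
By (5), each of the $nN$ policies drawn in the first $N$ iterations equals $\pi^*$ with probability at least $p$, whatever was drawn before it. Thus
$$\Pr(H^c)\le(1-p)^{nN}\le e^{-pn/(2\mu)}. \tag{7}$$

*After a hit, the pheromone on non-optimal actions contracts.* Define
$$S_k=\sum_{x\in X}\ \sum_{a\ne\pi^*(x)}\tau_k(x,a),$$
and note that $S_k\le d$. Fix $k\ge N$, and condition on any history of the first $k$ iterations in which $H$ occurs.

In the most recent hit, an ant that generated $\pi^*$ received a positive reward. No other ant received more, because the reward function is non-increasing. By (3), this ant deposited at least $\mu/(nd)$ on every pair $(x,\pi^*(x))$. No ant has been rewarded since, so $\tau_k(x,\pi^*(x))\ge\mu/(nd)$ for all $x$.

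By (5), iteration $k+1$ is therefore a hit with probability at least $q$. If it is a hit, only $\pi^*$ is reinforced and $S_{k+1}=(1-\mu)S_k$. If it is not, no ant is rewarded and $S_{k+1}=S_k$. Averaging over the histories gives
$$E[S_{k+1}\mathbf 1_H]\le(1-\mu q)\,E[S_k\mathbf 1_H],\qquad k\ge N. \tag{8}$$

*Conclusion.* Let $m>N$. Given the first $m-1$ iterations, (5) and the union bound show that the fixed ant chooses some action $a\neq\pi^*(x)$ in iteration $m$ with probability at most $Kd\,S_{m-1}$. Hence, by (8),
$$1-P_m\le\Pr(H^c)+Kd\,E[S_{m-1}\mathbf 1_H]\le\Pr(H^c)+Kd^2(1-\mu q)^{m-1-N}.$$
Together with (7), this is (6).

Since $p$ depends on neither $n$ nor $\mu$, the first term of (6) is at most $\epsilon/2$ once $n/\mu$ is large enough. For any such $n$ and $\mu$, the second term tends to $0$ as $m\to\infty$. This proves both assertions. ∎

## 4 Parameter Issues

For $0<\epsilon<1$, inequality (6) shows that it suffices to take
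$$\frac n\mu\ge\frac2p\ln\frac2\epsilon,\qquad m_0=N+1+\Bigl\lceil\frac1{\mu q}\ln\frac{2Kd^2}{\epsilon}\Bigr\rceil .$$

A small example, which is not needed for the proof, explains both the ratio $n/\mu$ and condition (4). Take one state and two actions, a good action $g$ of cost $1$ and a bad action $b$ of cost $2$, and let $\pi_0^e$ choose $b$. We omit the state from the notation.

First let $\eta_k\equiv1$. As long as only $b$ has been drawn, every ant is rewarded and $\rho_k(g)=(1-\mu)^k/2$. Since $1-t/2\ge2^{-t}$ on $[0,1]$, the probability that $g$ is never drawn is
$$\prod_{k\ge0}\Bigl(1-\frac{(1-\mu)^k}{2}\Bigr)^n\ge\prod_{k\ge0}2^{-n(1-\mu)^k}=2^{-n/\mu}.$$
Thus $1-P_m\ge2^{-n/\mu}$ for all $m$. The first term of (6) therefore has the correct dependence on $n$ and $\mu$, up to the constant in the exponent.

Now let $\eta_k(b)=1$ and $\eta_k(g)=e^{-k^2}$. These values are positive but violate (4). We always have $\tau_k(g)\le1$ and $\tau_k(b)\ge(1-\mu)^k/2$, so for every $n$ and every $\mu<1$,
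$$P_{k+1}\le2e^{-k^2}(1-\mu)^{-k}\longrightarrow0 .$$
Both assertions fail. The positivity hypothesis of [2, Theorem 3.4] thus cannot be read as allowing arbitrary time-dependent values.

## 5 Concluding Remarks

The MDP enters the proof only through Lemma 3.1. Theorem 3.1 therefore holds for any rule that makes the elite policy at least as good as every policy generated so far, including the rule that simply keeps the best one.

The constants $p$ and $q$ are exponentially small in the number of states, so (6) is a convergence guarantee and says little about efficiency. Showing that policy switching speeds up the search would require more of the structure of the MDP than convergence does.
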